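# Sharper Carathéodory Bounds for Integer Cones in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\subset\mathbb Z^d$ be a finite set of vectors with entries of absolute value at most $M$. For fixed $d$, it is known that every integer conic combination of $X$ can be written with at most $d\log M+\frac d2\log\log M+O(1)$ vectors of $X$, and the first term is optimal. We lower the coefficient of the second term from $d/2$ to $\max\{(d-1)/4,\,(2d-7)/4\}$, with an error term $O(\log\log\log M)$. For $d\le 10$ this is smaller than any coefficient that follows from distinctness of subset sums alone. We prove similar bounds, also in fixed dimension, in terms of subdeterminants and for optimal solutions of integer programs.

**Keywords:** Carathéodory's Theorem; Integer Cone; Integer Programming; Sparse Solutions; Set-Pair Inequalities

## 1 Introduction

For a finite set $X\subset\mathbb Z^d$, let $\operatorname{cone}(X)$ be the set of nonnegative real combinations of $X$, and let

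$$\operatorname{int\_cone}(X)=\Big\{\sum_{x\in X}\lambda_x x \;\Big|\; \lambda_x\in\mathbb Z_{\ge0}\Big\}.$$

By Carathéodory's theorem, $d$ elements of $X$ suffice to represent any given point of $\operatorname{cone}(X)$. How many are needed for a point $b\in\operatorname{int\_cone}(X)$? Eisenbrand and Shmonin [13] showed that $2d\log(4dM)$ suffice if all entries have absolute value at most $M$. Logarithms are to base 2.

About $d\log M$ vectors can be necessary. Let $X$ consist of the vectors $(2^m-2^i)e_j$ with $0\le i<m$ and $1\le j\le d$, and let $b$ be their sum. In each coordinate, a representation of $b$ satisfies $\sum_i\lambda_i=m-1+t$ and $\sum_i\lambda_i2^i=t2^m-1$ for an integer $t\ge1$. The second equation forces $\sum_i\lambda_i\ge m-2+2t$. Hence $t=1$ and all $\lambda_i=1$, so all $dm$ vectors are used.

For fixed $d$, the best general upper bound in the literature is, to our knowledge,

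$$d\log M+\frac d2\log\log M+O_d(1). \tag{1}$$

What remains to be determined is therefore the second term. In this note we reduce it. For $k\ge0$ and $\Delta\ge4$, put

$$\gamma_k=\max\Big\{\frac k4,\frac{2k-5}4\Big\},\qquad F_k(\Delta)=\log\Delta+\gamma_k\log\log\Delta+\frac{3k}2\log\log\log\Delta .$$

**Theorem 1.** *Let $X\subset\mathbb Z^d$ be finite and $b\in\operatorname{int\_cone}(X)$. A smallest set $\widetilde X\subseteq X$ with $b\in\operatorname{int\_cone}(\widetilde X)$ satisfies the following bounds.*

*(i) If $X$ spans $\mathbb R^d$ and all determinants of $d$ vectors of $X$ have absolute value at most $\Delta$, where $\Delta\ge4$, then $|\widetilde X|\le F_{d-1}(\Delta)+O_d(1)$.*

*(ii) If $\|x\|_\infty\le M$ for all $x\in X$, where $M\ge4$, then*

$$|\widetilde X|\le d\log M+\max\Big\{\frac{d-1}4,\frac{2d-7}4\Big\}\log\log M+\frac{3(d-1)}2\log\log\log M+O_d(1).$$

The coefficient $d/2$ in (1) is thus at least halved for $d\le7$, and it drops by $7/4$ for every $d\ge6$. The second theorem concerns representations that are extreme, but not necessarily sparsest.

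**Theorem 2.** *Let $A\in\mathbb Z^{d\times N}$ have rank $d$, and let $\Delta\ge4$ bound the absolute values of its $d\times d$ subdeterminants. Then, for every $b\in\mathbb Z^d$, each vertex of $\operatorname{conv}\{y\in\mathbb Z^N_{\ge0}\mid Ay=b\}$ has at most $F_d(\Delta)+O_d(1)$ nonzero components.*

We apply this to integer programming and to cutting stock with pattern costs. The additive constants depend on $d$, and we claim no improvement when $d$ grows and $M$ is fixed. We also do not decide whether a term of order $\log\log M$ is necessary for $d\ge2$.

### Related work

Aliev, De Loera, Oertel and O'Neill [6] used Siegel's lemma to prove the bounds $2d\log(2\sqrt d\,M)$ and $d+\log\sqrt{\det(AA^T)}$, where the generators are the columns of a matrix $A$ of rank $d$. These were extended to optimal solutions in [5] and refined in [4, 10, 11]. Applied to $\widetilde X$ itself, the determinant bound gives $|\widetilde X|\le d+d\log(M|\widetilde X|^{1/2})$, which yields (1); see [10] for an analysis of this inequality. Subdeterminants were used in [18]. With the Cauchy–Binet formula one obtains $\log\Delta+\frac d2\log\log\Delta+O_d(1)$ in the situations of Theorem 1(i) and Theorem 2. Better bounds are known for positive integers [6] and for positively spanning sets [3].

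The general bounds above use only that the vectors in the support have distinct subset sums. For such sets the coefficient $d/2$ has not been lowered, and recent progress concerns the constant term [12, 16]. Moreover, Alexeev [2] constructed sets of $n$ positive integers of size $O(2^n/n^{1/3})$ with distinct subset sums. One copy on each axis shows that this property alone cannot give a coefficient below $d/3$. The coefficient in Theorem 1 is below $d/3$ for all $d\le10$.

Our rank argument descends from Lovász's exterior algebra proof [19] of Bollobás's set-pair theorem, its skew version due to Frankl [14] and Kalai [17], and Alon's extension [7] to partitioned ground sets. Those results correspond to packing and deleting in Lemma 4. The additional ingredient here is splitting, which connects elements of different weights. We also use Gomory's device of factoring out a column [15], rounding digit by digit as in [9], a dyadic estimate of the kind used for random matchings [1], and the simplest case of Skorokhod's embedding.

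## 2 Proofs of the theorems

A smallest set $\widetilde X$ admits no integer relation whose least coefficient is $-1$, however large the positive coefficients are. We turn this one-sided condition into the triangularity of a matrix of small rank.

Let $I$ be a finite set of *slots*, where slot $i$ has a *weight* $v_i\in\mathbb R^k$. For $\sigma\in\{-1,0,1\}^I$, let $|\sigma|$ be the number of nonzero entries, let $Z(\sigma)=\{i\mid\sigma_i=0\}$, and let $v(\sigma)=\sum_i\sigma_iv_i$. A sequence of such vectors is *skew* if, whenever $\sigma$ precedes $\sigma'$, there is a slot $i$ with $\sigma_i=1$ and $\sigma'_i=-1$.

Fix an infinite field $\mathbb F$ of characteristic 2. For $P\subseteq I$, let

$$R_P=\mathbb F[\xi_i: i\in P]/(\xi_i^2: i\in P).$$

The monomials $\xi_J=\prod_{i\in J}\xi_i$ with $J\subseteq P$ form a basis. We grade the vector space $R_P$ by giving $\xi_J$ the degree $\sum_{i\in J}v_i-\sum_{i\in P\setminus J}v_i$. The algebra $R_I$ acts on $R_P$, with $\xi_i$ acting as zero for $i\notin P$. Thus $\xi_i$ raises degrees by $2v_i$.

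A *certificate* for $I$ consists of a nonzero finite-dimensional $\mathbb R^k$-graded $\mathbb F$-vector space $W$, an integer $t\ge0$, and an element $\Phi=\sum_J\xi_J\otimes\Phi_J$ of $R_I\otimes\operatorname{End}(W)$ with two properties.

- $\Phi$ is a product of $t$ pairwise commuting elements, each with square zero.
- $\Phi$ is homogeneous: for some $\delta\in\mathbb R^k$, each $\Phi_J$ raises degrees by $\delta-2\sum_{i\in J}v_i$.

For $P\subseteq I$ and $\nu\in\mathbb R^k$, we normalize the rank of $\Phi$ in degree $\nu$ as

$$\rho_P(\nu)=\frac{2^t}{2^{|P|}\dim W}\,\operatorname{rank}\Big(\Phi\big|_{(R_P\otimes W)_\nu}\Big).$$

**Lemma 3.** *Every certificate satisfies $\sum_\nu\rho_I(\nu)\le1$. For every skew sequence $\Sigma$ and every $\nu$,*

$$\sum_{\sigma\in\Sigma}2^{-|\sigma|}\,\rho_{Z(\sigma)}\big(\nu-v(\sigma)\big)\le\rho_I(\nu). \tag{2}$$

*Proof.* Let $\Phi=f_1\cdots f_t$ be the given factorization. The image of $f_1\cdots f_{j-1}$ is invariant under $f_j$, and a map with square zero has rank at most half the dimension. Hence $\Phi$ has rank at most $2^{|I|-t}\dim W$ on $R_I\otimes W$. By homogeneity, this rank is the sum of the ranks in the individual degrees. This proves the first claim.

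For $\sigma\in\Sigma$, let $U_\sigma\subseteq R_I\otimes W$ be the sum of the spaces $\xi_J\otimes W$ for which $J$ contains every $i$ with $\sigma_i=1$ and no $i$ with $\sigma_i=-1$. Let $\operatorname{pr}_\sigma$ be the coordinate projection onto $U_\sigma$. The map $\operatorname{pr}_\sigma\Phi$ on $U_\sigma$ is a copy of the action of $\Phi$ on $R_{Z(\sigma)}\otimes W$, with all degrees increased by $v(\sigma)$.

If $\sigma$ precedes $\sigma'$, choose $i$ with $\sigma_i=1$ and $\sigma'_i=-1$. All elements of $\Phi U_\sigma$ are divisible by $\xi_i$, so $\operatorname{pr}_{\sigma'}\Phi U_\sigma=0$. The block matrix with blocks $\operatorname{pr}_{\sigma'}\Phi|_{(U_\sigma)_\nu}$ is therefore triangular. It factors through $\Phi|_{(R_I\otimes W)_\nu}$, so the ranks of its diagonal blocks add up to at most the rank of that map. Multiplication by $2^{t-|I|}/\dim W$ gives (2). □

We construct certificates from a random process. A *plan* is a fixed finite sequence of moves, each of which changes the set of slots. A *run* of the plan starts with a set $P\subseteq I$ of *occupied* slots and with *output* $0\in\mathbb R^k$. There are three kinds of moves.

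- **Delete** a slot $i$. The run fails if $i$ is not occupied.
- **Pack** a set $C$ of slots of a common weight into an ordered set $C'$ of new slots of that weight. If $h$ slots of $C$ are occupied, exactly the first $h$ slots of $C'$ become occupied. The run fails if $h>|C'|$.
- **Split** a slot $i$ along $\beta\in\mathbb R^k$. This replaces $i$ by slots $i^+,i^-$ of weights $v_i+\beta,v_i-\beta$, and a fair sign $\varepsilon$ is drawn. If $i$ was occupied, only $i^\varepsilon$ becomes occupied. Otherwise neither does, and $\varepsilon\beta$ is added to the output.

After the last move, each occupied slot adds its weight, multiplied by a fair sign, to the output. All signs are independent.

**Lemma 4.** *For every plan on $I$ there is a certificate such that, for all $P\subseteq I$ and all $\nu$,*

$$\rho_P(\nu)\ge\Pr[\text{the run from }P\text{ succeeds with output }\nu].$$

*Proof.* We use induction on the number of moves. For the empty plan take $W=\mathbb F$ in degree 0, $t=0$ and $\Phi=1$. Otherwise, let the first move turn $I$ into $I'$. Let $(W',t',\Phi')$ be a certificate for the remaining plan, with normalized ranks $\rho'$.

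*Deleting $i$.* Put $\Phi=\xi_i\Phi'$ and $t=t'+1$, and let $W$ be $W'$ with all degrees increased by $v_i$. Suppose that $i\in P$. Then $\Phi$ annihilates the multiples of $\xi_i$ in $R_P\otimes W$. The other monomials give a graded copy of $R_{P\setminus\{i\}}\otimes W'$, on which $\Phi$ is $\Phi'$ followed by an injection. Hence $\rho_P=\rho'_{P\setminus\{i\}}$.

*Packing $C$ into $C'$.* Keep $W'$ and $t'$, and obtain $\Phi$ from $\Phi'$ by the substitution

$$\xi_j\mapsto\sum_{i\in C}\alpha_{ji}\xi_i\qquad(j\in C').$$

In characteristic 2 these linear forms have square zero. The substitution is thus an algebra homomorphism, and every matrix $\alpha$ over $\mathbb F$ yields a certificate.

Suppose that the move turns $P$ into $P'$ without failing. If $\alpha$ is the 0/1 matrix of a bijection between $P'\cap C'$ and $P\cap C$, then $\rho_P=\rho'_{P'}$. So each inequality $\rho_P(\nu)\ge\rho'_{P'}(\nu)$ with a positive right-hand side holds outside the zero set of a minor that is a nonzero polynomial in $\alpha$. There are finitely many such inequalities and $\mathbb F$ is infinite. Hence one $\alpha$ satisfies all of them.

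*Splitting $i$ along $\beta$.* Let $D$ have a basis $u_+,u_-$ of degrees $\beta,-\beta$. Define $E_\varepsilon\in\operatorname{End}(D)$ by $E_\varepsilon u_{-\varepsilon}=u_\varepsilon$ and $E_\varepsilon u_\varepsilon=0$. Put $W=D\otimes W'$ and $t=t'$, and substitute

$$\xi_{i^+}\mapsto\xi_iE_+,\qquad \xi_{i^-}\mapsto\xi_iE_-.$$

Although $E_+$ and $E_-$ do not commute, every product of two of these images vanishes, because $\xi_i^2=0$. So this is again an algebra homomorphism. Since $\xi_iE_\varepsilon$ raises degrees by $2(v_i+\varepsilon\beta)$, we obtain a certificate.

The space $R_{\{i\}}\otimes D$ is the direct sum of the two planes

$$\langle 1\otimes u_{-\varepsilon},\ \xi_i\otimes u_\varepsilon\rangle,\qquad\varepsilon=\pm.$$

The displayed vectors have degrees $-(v_i+\varepsilon\beta)$ and $v_i+\varepsilon\beta$. The element $\xi_iE_\varepsilon$ maps the first to the second, and $\xi_iE_{-\varepsilon}$ annihilates both. This plane is therefore a graded copy of $R_{\{i^\varepsilon\}}$. For $i\in P$ it follows that

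$$\rho_P(\nu)=\tfrac12\sum_{\varepsilon}\rho'_{(P\setminus\{i\})\cup\{i^\varepsilon\}}(\nu).$$

For $i\notin P$, both substituted elements act as zero, and $\rho_P(\nu)=\frac12\sum_\varepsilon\rho'_P(\nu-\varepsilon\beta)$. In both cases the output distribution obeys the same recursion. □

Next we design a plan with small output. It rounds the weights one binary digit at a time. After each round, it deletes the slots that are almost certainly occupied.

**Lemma 5.** *Fix $k\ge1$ and let $n$ be sufficiently large. Put $L=\lceil\log n\rceil$ and $m=8n^2(L+3)$. Let $v_1,\dots,v_n\in[-1,1]^k\cap2^{-L}\mathbb Z^k$ have their first coordinates in $\{0,\pm1,\pm\frac12,\dots,\pm2^{-L}\}$. Let $I$ consist of $n$ rows of $m$ slots, those in row $i$ having weight $v_i$. Let $P\subseteq I$ be a random set whose intersections with the rows are independent.*

*Then there is a plan, depending on $P$ only through its distribution, whose run from $P$ has the following property with probability at least $3/4$. It succeeds, and its output $\eta$ satisfies $|\eta_j|\le nw_j$ for all $j$, where*

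$$w_j=\begin{cases}C_k\,n^{1/4}L^{3/2}&\text{if } j\le5,\\ C_k\,n^{1/2}L^{3/2}&\text{if } j\ge6,\end{cases}$$

*and $C_k$ depends only on $k$.*

*Proof.* The plan has rounds $0,1,\dots,S$, where $S=(k-1)L$. The rounds $s\ge1$ correspond to the pairs $(j,l)$ with $2\le j\le k$ and $1\le l\le L$. The pairs with $j\ge6$ come before those with $j\le5$, and within each of these two groups $l$ is nonincreasing. Round $(j,l)$ begins by splitting, along $2^{-l}e_j$, every slot whose weight has an odd multiple of $2^{-l}$ as its $j$-th coordinate. Round 0 has no splits.

These splits define a random *walk* of a weight: it moves by $\pm2^{-l}e_j$ when it is split and stays in place otherwise. After round $(j,l)$, its $j$-th coordinate is the initial one rounded up or down to a multiple of $2^{1-l}$. Indeed, up to that round the coordinate neither leaves nor jumps over such a multiple. In particular, the walk stays in $[-1,1]^k$ and has at most $2^k$ possible positions after each round.

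Let $n_s(c)$ be the number of indices $i$ for which the walk from $v_i$ can be at $c$ after round $s$. Put $K_s=\{c\mid n_s(c)>0\}$ and $\lambda_s(c)=3m\sqrt{L\,n_s(c)}$. We have

$$\sum_{c\in K_s}n_s(c)\le2^kn. \tag{3}$$

Round $s$ ends as follows. For each $c\in K_s$, pack the slots of weight $c$ into $h_s(c)+\lfloor2\lambda_s(c)\rfloor$ slots, and delete the first $h_s(c)$ of them. The integers $h_s(c)\ge0$ are chosen below. If $N_s(c)$ is the number of occupied slots of weight $c$ before packing, the round succeeds provided that

$$h_s(c)\le N_s(c)\le h_s(c)+2\lambda_s(c)\qquad\text{for all }c\in K_s. \tag{4}$$

*The probability of failure.* Suppose that the rounds before $s$ have been defined, and fix $c\in K_s$. For $r\le s$, let $p_r(y)$ be the probability that a walk at $y$ after round $r$ is at $c$ after round $s$.

Put a token on each element of $P$. Tokens follow the occupied slots through the run, with any fixed assignment rule when packing. A token takes part in no further round once it is deleted or the run has failed. Its *value* is $p_r(y)$, where $r$ is the last round in which it has taken part and $y$ is its position after that round. Let $V$ be the total value after the splits of round $s$.

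We reach $V$ by a martingale. Start from

$$V_0=\sum_ip_0(v_i)\,\mathbb E\,|P\cap\text{row }i|,$$

and replace the expectations by the actual numbers, one row at a time. Then, for $r=1,\dots,s$, go through the elements of $I$ and update the value of the corresponding token if it takes part in round $r$. Each update has conditional mean zero, since $p_{r-1}(y)$ is the mean of $p_r$ over the next position.

Only the $n_s(c)$ rows from which $c$ can be reached contribute. Each gives one increment of absolute value at most $m$, and at most $mS$ increments of absolute value at most 1. For large $n$, the sum $B$ of the squares of these bounds is at most $2m^2n_s(c)$. Azuma's inequality [8] states that $\Pr[|V-V_0|>\lambda]\le2e^{-\lambda^2/(2B)}$. Hence

$$\Pr\big[|V-V_0|>\lambda_s(c)\big]\le2e^{-9L/4}\le2n^{-3}.$$

If all earlier rounds have succeeded, then $V=N_s(c)+H$, where

$$H=\sum_{r<s}\sum_{y\in K_r}h_r(y)p_r(y)$$

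is not random. We choose $h_s(c)=\max\{0,\lceil V_0-H-\lambda_s(c)\rceil\}$. Then $|V-V_0|\le\lambda_s(c)$ implies (4) for this $c$. By (3) there are $O_k(nL)$ pairs $(s,c)$. So for large $n$ the run fails with probability at most $1/8$.

*The size of the output.* Let $I_s$ be the set of slots after round $s$. By (3) and the Cauchy–Schwarz inequality,

$$|I_s|\le6m\sqrt L\sum_{c\in K_s}\sqrt{n_s(c)}=O_k\Big(m\sqrt L\,\min\big\{n,\sqrt{n|K_s|}\big\}\Big). \tag{5}$$

Let the output stop changing if the run fails. It is then a sum of fair signs, each multiplied by a vector determined before that sign is drawn. Therefore

$$\mathbb E\,\eta_j^2\le|I_S|+\sum_{\text{rounds }s=(j,l)}4^{-l}\,|I_{s-1}|.$$

The first coordinate of a weight takes at most $2L+3$ values. At the end all other coordinates lie in $\{-1,0,1\}$. Thus $|K_S|=O_k(L)$ and $|I_S|=O_k(mL\sqrt n)$.

Before a round $s=(j,l)$ with $j\le5$, the coordinates $2,\dots,\min\{k,5\}$ are multiples of $2^{-l}$ and all later coordinates are integers. Thus $|K_{s-1}|=O_k(L\,2^{4l})$, and by (5) this round contributes $O_k(mL\sqrt n)$. It follows that $\mathbb E\,\eta_j^2=O_k(mL^2\sqrt n)$ for $j\le5$. For $j\ge6$, the first term of the minimum in (5) gives $\mathbb E\,\eta_j^2=O_k(mLn)$.

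Since $m=O(n^2L)$, Chebyshev's inequality gives $\Pr[|\eta_j|>nw_j]\le1/(8k)$ for every $j$, if $C_k$ is large enough. Together with the failure probability, this proves the lemma. □

The next lemma is the common source of both theorems.

**Lemma 6.** *Let $G$ be an abelian group and $\pi:G\to\mathbb R^k$ a homomorphism under which every translate of $[0,1)^k$ has at most $Q$ preimages, where $Q\ge4$. Let $g_1,\dots,g_n\in G$ satisfy $\|\pi(g_i)\|_\infty\le1$. Suppose that $\mathbb Z^n$ has a translation-invariant total order $\succ$ such that*

$$z\ne0,\quad z\ge-\mathbf 1,\quad\sum_iz_ig_i=0\qquad\Longrightarrow\qquad z\succ0. \tag{6}$$

*Then $n\le F_k(Q)+O_k(1)$.*

*Proof.* By (6), the $g_i$ have distinct subset sums. This settles $k=0$. Let $k\ge1$. We may assume that $n$ is large, and we take $L$ and $m$ from Lemma 5.

Put $a_i=\pi(g_i)$. If its first coordinate has absolute value at least $2^{-L}$, choose $\theta_i\in(\frac12,1]$ so that the first coordinate of $\theta_ia_i$ is plus or minus a power of two. Otherwise put $\theta_i=1$. Obtain $v_i$ by rounding the coordinates of $\theta_ia_i$ towards zero to multiples of $2^{-L}$. These vectors are as required in Lemma 5. The integers $q_i=\lceil n/\theta_i\rceil\le2n$ satisfy

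$$\|q_iv_i-na_i\|_\infty\le q_i2^{-L}+1\le3. \tag{7}$$

Let $I$ be the set of slots in Lemma 5. We draw $\sigma\in\{-1,0,1\}^I$ with independent rows. With probability $1/2$, row $i$ is zero. Otherwise we fill it with fair signs until their sum reaches $\pm q_i$ or the row ends, and we set the remaining entries to zero. Each possible outcome has probability $2^{-n-|\sigma|}$.

Call an outcome *complete* if every nonzero row $i$ reaches $\pm q_i$. From any integer point of $[-q_i,q_i]$, a simple random walk reaches $\pm q_i$ in expected time at most $q_i^2\le4n^2$. It thus does so within $8n^2$ steps with probability at least $1/2$. Hence $\sigma$ is complete with probability at least $1-n2^{-L-3}\ge7/8$.

For complete $\sigma$, write the sum of row $i$ as $\mu_iq_i$ with $\mu_i\in\{-1,0,1\}$, and put $g(\sigma)=\sum_i\mu_ig_i$. By (7),

$$\|v(\sigma)-n\,\pi(g(\sigma))\|_\infty\le3n. \tag{8}$$

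We claim that the complete outcomes with a given value of $g(\sigma)$ form a skew sequence. Let $\sigma$ precede $\sigma'$ if $\mu\succ\mu'$, or if $\mu=\mu'$ and $\sigma$ is lexicographically larger when read row by row.

In the first case, (6) shows that $\mu'-\mu$ has an entry $-2$. So for some $i$, row $i$ of $\sigma$ stops at $q_i$ and row $i$ of $\sigma'$ stops at $-q_i$. At the earlier of the two stopping times, the first partial sum is strictly larger than the second. Up to that time all entries are signs, so one of them is $1$ in $\sigma$ and $-1$ in $\sigma'$.

In the second case, consider the first position where $\sigma$ and $\sigma'$ differ. Its row is nonzero in both, and the earlier entries of that row agree. So neither row has stopped, and the entries are $1$ in $\sigma$ and $-1$ in $\sigma'$. This proves the claim.

Apply Lemma 5 to $P=Z(\sigma)$, and take the certificate that Lemma 4 provides for the resulting plan. With $\Omega=\prod_j[-nw_j,nw_j]$ we obtain

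$$\frac58\le2^{-n}\sum_{\sigma\text{ complete}}2^{-|\sigma|}\sum_{\eta\in\Omega}\rho_{Z(\sigma)}(\eta).$$

Group the terms by $\nu=\eta+v(\sigma)$ and by $g=g(\sigma)$. By the claim and (2), each group sums to at most $\rho_I(\nu)$. For fixed $\nu$, inequality (8) confines $\pi(g)$ to a box with side lengths $2w_j+6$. So at most $Q\prod_j(2w_j+7)$ elements $g$ occur. Since $\sum_\nu\rho_I(\nu)\le1$, we conclude that

$$2^n\le\frac85\,Q\prod_{j=1}^k(2w_j+7)=O_k\big(Q\,n^{\gamma_k}(\log n)^{3k/2}\big).$$

This implies $n=O_k(\log Q)$. Substituting that estimate on the right and taking logarithms proves the lemma. □

*Proof of Theorem 1.* We may assume that $b\ne0$. Write $b=\sum_{x\in\widetilde X}\lambda_xx$ with positive integers $\lambda_x$. Minimality implies, for integer vectors $z$,

$$z\ge-\mathbf 1,\quad\sum_{x\in\widetilde X}z_xx=0\qquad\Longrightarrow\qquad z\ge0. \tag{9}$$

Otherwise, adding $\min\{\lambda_x\mid z_x=-1\}$ times $z$ to $\lambda$ would give a representation with smaller support.

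Let $\Lambda$ be the lattice generated by $\widetilde X$, and let $r$ be its rank. Choose a set $Y\subseteq\widetilde X$ of $r$ independent vectors for which the index $Q=[\Lambda:\mathbb ZY]$ is largest. By Cramer's rule, all vectors of $\widetilde X$ have coordinates in $[-1,1]$ with respect to $Y$.

If $Y'\supseteq Y$ is a basis of $\mathbb R^d$ consisting of integer vectors, then $\Lambda/\mathbb ZY$ embeds in $\mathbb Z^d/\mathbb ZY'$, so $Q\le|\det Y'|$. Extending $Y$ within $X$ gives $Q\le\Delta$ in part (i). Extending it by unit vectors gives $Q\le(\sqrt d\,M)^d$ in part (ii), by Hadamard's inequality. Both parts therefore follow once we show that

$$|\widetilde X|\le F_{d-1}(\max\{Q,4\})+O_d(1). \tag{10}$$

Suppose first that $-y\in\operatorname{cone}(\widetilde X)$ for every $y\in Y$. Here we argue as in [3]. By Carathéodory's theorem, $-\sum_{y\in Y}y$ lies in the cone of at most $d$ vectors of $\widetilde X$. Together with $Y$, they form a set $Y_0$ of at most $2d$ vectors whose cone is the linear span of $\widetilde X$.

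If $Y_0\subseteq Y_1\subseteq\widetilde X$, then $\operatorname{int\_cone}(Y_1)$ is a lattice, because it contains a negative integer multiple of each of its generators. By minimality, no vector of $\widetilde X\setminus Y_0$ lies in the lattice generated by the other vectors of $\widetilde X$. If we add these vectors to $Y_0$ one at a time, each of them at least halves the index in $\Lambda$ of the lattice generated so far. Thus $|\widetilde X|\le2d+\log Q$, and (10) holds.

Otherwise there is $u\in Y$ with $-u\notin\operatorname{cone}(\widetilde X)$. Let $G=\Lambda/\mathbb Zu$, and let $g_1,\dots,g_n$ be the classes of the vectors $x_1,\dots,x_n$ of $\widetilde X\setminus\{u\}$. Let $\pi:G\to\mathbb R^{r-1}$ record the coordinates with respect to $Y$, except the coordinate of $u$. Every translate of $[0,1)^{r-1}$ has exactly $Q$ preimages, one for each coset of $\mathbb ZY$.

Order the vectors $z\in\mathbb Z^n$ by the $u$-coordinate of $\sum_iz_ix_i$, and break ties lexicographically. To check (6), let $z\ge-\mathbf 1$ be nonzero with $\sum_iz_ix_i=\tau u$ and $\tau\in\mathbb Z$. If $\tau>0$, then $z\succ0$. If $\tau\le0$, then (9) gives $z\ge0$, and the choice of $u$ forces $\tau=0$. In that case $z$ is lexicographically positive, so again $z\succ0$. Lemma 6 with $k=r-1\le d-1$ now yields (10). □

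*Proof of Theorem 2.* Let $y^*$ be a vertex, and choose a linear function $c^Ty$ whose unique minimizer over the integer hull is $y^*$. Let $g_1,\dots,g_n\in G=\mathbb Z^d$ be the columns of $A$ in the support of $y^*$.

If $z\ge-\mathbf 1$ is a nonzero integer relation among these columns, extended by zeros, then $y^*+z$ is feasible. Hence $c^Tz>0$. Ordering by $c^Tz$, with ties broken lexicographically, therefore gives (6).

Let $Y$ be a $d\times d$ submatrix of $A$ with the largest absolute determinant, and put $\pi(g)=Y^{-1}g$. By Cramer's rule, $\|\pi(g_i)\|_\infty\le1$. Every translate of $[0,1)^d$ has $|\det Y|\le\Delta$ preimages. Lemma 6 with $k=d$ completes the proof. □

## 3 Applications

### Integer programming

For a fixed number of equations, Theorem 2 improves the second term in the support bounds that follow from [5, 10]. As in those papers, the bound does not depend on the objective function or the right-hand side.

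**Corollary 7.** *Let $A\in\mathbb Z^{d\times N}$ have entries of absolute value at most $M$, where $M\ge4$. If $\min\{c^Ty\mid Ay=b,\ y\in\mathbb Z^N_{\ge0}\}$ is finite, then it is attained by a solution with at most*

$$d\log M+\max\Big\{\frac d4,\frac{2d-5}4\Big\}\log\log M+\frac{3d}2\log\log\log M+O_d(1)$$

*nonzero components.*

*Proof.* Remove redundant equations. The integer hull is a pointed polyhedron, so the minimum is attained at a vertex. Apply Theorem 2 with $\Delta=(\sqrt d\,M)^d$. □

### Cutting stock

Consider item sizes $a_1,\dots,a_d\in\mathbb Z_{>0}$, a stock length $\beta\ge\max_ia_i$ and demands $b\in\mathbb Z^d_{\ge0}$. A *pattern* is a vector $x\in\mathbb Z^d_{\ge0}$ with $a^Tx\le\beta$, and the task is to write $b$ as a sum of patterns at least cost. If all patterns cost the same, $2^d$ different patterns suffice [13]. That argument replaces two patterns by their midpoint, so it does not apply when costs are arbitrary or some patterns are forbidden.

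**Corollary 8.** *Suppose that an arbitrary set of patterns is allowed and that each has a nonnegative cost. If the instance is feasible, it has an optimal solution with at most $F_d(\Delta)+O_d(1)$ different patterns, where $\Delta=\max\{4,\prod_{i=1}^d\beta/a_i\}$.*

*Proof.* Multiply row $i$ of the pattern matrix by $a_i/\beta$. All columns then have 1-norm at most 1, so all subdeterminants have absolute value at most 1. Hence all subdeterminants of the original matrix are bounded by $\Delta$. Remove redundant equations and apply Theorem 2 to an optimal vertex. □

## References

[1] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

[2] Alexeev. Reflected layers and a cube-root saving for distinct subset sums. Exposition and Lean formalization, 2026. Cited after [12].

[3] I. Aliev, G. Averkov, J. A. De Loera, and T. Oertel. Optimizing sparsity over lattices and semigroups. arXiv:1912.09763, 2019.

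[4] I. Aliev, G. Averkov, W. Jones, and T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.

[5] I. Aliev, J. A. De Loera, F. Eisenbrand, T. Oertel, and R. Weismantel. The support of integer optimal solutions. *SIAM Journal on Optimization*, 28:2152–2157, 2018.

[6] I. Aliev, J. A. De Loera, T. Oertel, and C. O'Neill. Sparse solutions of linear Diophantine equations. *SIAM Journal on Applied Algebra and Geometry*, 1:239–253, 2017.

[7] N. Alon. An extremal problem for sets with applications to graph theory. *Journal of Combinatorial Theory, Series A*, 40:82–89, 1985.

[8] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[9] J. Beck and J. Spencer. Integral approximation sequences. *Mathematical Programming*, 30:88–98, 1984.

[10] S. Berndt, H. Brinkop, K. Jansen, M. Mnich, and T. Stamm. New support size bounds for integer programming, applied to makespan minimization on uniformly related machines. arXiv:2305.08432, 2023.

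[11] S. Berndt, K. Jansen, and K.-M. Klein. New bounds for the vertices of the integer hull. arXiv:2006.10847, 2020.

[12] S. Chakraborty. Breaking the Gaussian barrier for subset sums. arXiv:2612.41269, 2026.

[13] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[14] P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127, 1982.

[15] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences*, 53:260–265, 1965.

[16] Z. Gu. Gaussian lower bounds for distinct subset sums in higher dimensions. arXiv:2610.26970, 2026.

[17] G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

[18] J. Lee, J. Paat, I. Stallknecht, and L. Xu. Improving proximity bounds using sparsity. arXiv:2001.04659, 2020.

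[19] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.
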